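# Length and Distance Determine the Cost of Linear Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear diffusion model is specified by drift and noise matrices and by any number of auxiliary variables. We determine how these choices affect the number of network function evaluations (NFE) needed for sampling. Every such model traces a path of $d\times d$ noise covariances. For every regular path, we prove that the optimal worst-case NFE equals its *Fisher–Rao length*, up to a factor $d^{o(1)}$. No linear forward process, regular or not, improves on the isotropic $\sqrt d$ by more than logarithmic factors. We also determine when a network trained for one process can serve another. Polynomially many calls suffice if and only if the two paths stay within Bhattacharyya distance $O(\log d)$. Consequently, any two linear diffusions are either equivalent or incomparable.

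## 1 Introduction

Many forward processes have been proposed in place of isotropic noising. Some add momentum (Dockhorn et al., 2022; Pandey & Mandt, 2023). Others noise different directions at different times (Ruhe et al., 2024; Liu et al., 2026). Pandey, Rudolph & Mandt (2023) design fast samplers for general linear processes by conjugating and splitting the dynamics.

The limits of this program are known only for isotropic noise, where the optimal NFE is $\widetilde\Theta(\sqrt d)$ (Xun & Price, 2026; F. Chen et al., 2026).

**Problem Statement: What Can the Forward Process Change?** Given a linear forward process, how many evaluations does its best sampler need? And when is the process merely a disguised form of another one? We answer both questions for arbitrary data and networks with inverse-polynomial $L^2$ error.

- **Length is the cost of sampling.** For regular processes we prove matching upper and lower bounds (Theorem 1). The lower bound extends to all processes (Theorem 2).
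- **Distance is the cost of conversion.** Emulating one process with the network of another takes a number of calls exponential in their Bhattacharyya distance (Theorem 3). This classifies linear diffusions up to polynomial overhead (Corollary 2).

| Forward process | Optimal NFE, up to $d^{o(1)}$ | Isotropic calls to emulate one call |
|---|---|---|
| VP, VE, CLD, PSLD | $\sqrt d$ | $1$ |
| Two groups of coordinates, different rates | $\sqrt d$ | $e^{\Omega(d)}$ |
| $q\ge2$ frames, rolling window of width $w$ | $\sqrt{qd/w}$ | $e^{\Omega(d)}$ |
| $q\ge 2$ blocks in sequence | $\sqrt{qd}$ | $e^{\Omega(d)}$ |
| One coordinate at a time | $d$ | $e^{\Omega(d)}$ |

*Table 1: Consequences of Theorems 1 and 3. The processes are specified in Section 4.*

## 2 Background

A *linear diffusion* is a process
$$dz_t=F_tz_t\,dt+G_t\,dw_t,\qquad z_0=(x_0,v_0).$$
Here $x_0\sim\mu$ is the data in $\mathbb R^d$, and $v_0$ is an independent centered Gaussian vector of any dimension. Given $x_0$, we have $z_t\sim N(\Phi_tx_0,V_t)$, where $\Phi_t$ has full column rank. We assume $V_t\succ0$ for $t>0$.

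**Networks.** Let $s(z,t)$ be the score of $z_t$. A network $\hat s$ is *$\varepsilon_{\rm sc}$-accurate* if
$$\mathbb E\,|V_t^{1/2}(\hat s-s)(z_t,t)|^2\le\varepsilon_{\rm sc}^2\quad\text{for every }t.$$
This is the excess noise-prediction loss. A network may use fresh randomness at each call.

**Samplers.** A sampler receives a draw of $z_T$, makes adaptive network calls, and must approximate the law of $z_{t_0}$ in total variation (TV). It knows the process, has no other access to $\mu$, and may compute without restriction. When $z_T$ is nearly pure noise, this is the usual generation task.

## 3 The Geometry of Linear Diffusions

### 3.1 Noise Paths

**Definition 3.1 (Noise path).** Set $\Lambda_t=\Phi_t^\top V_t^{-1}\Phi_t$ and $S_t=\Lambda_t^{-1}$. The curve $(S_t)$ is the *noise path*.

The matrix $\Lambda_t$ is the Fisher information about $x_0$ in $z_t$, so $S_t$ is nondecreasing. Put
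$$y_t=S_t\Phi_t^\top V_t^{-1}z_t=x_0+N(0,S_t),\qquad m_t(y)=\mathbb E[x_0\mid y_t=y].$$
The error of an estimate $\hat m_t$ is the $L^2$ norm of $S_t^{-1/2}(\hat m_t-m_t)(y_t)$. The following sufficiency argument is known (see Appendix A).

**Proposition 1.** *Score networks and estimates of $m_t$ simulate each other call for call, with no loss of accuracy. Sampling $z_t$ is equivalent to sampling $y_t$.*

*Proof.* The residual $z_t-\Phi_ty_t$ is a Gaussian of known covariance, independent of $(x_0,y_t)$. So it can be drawn afresh. Tweedie's formula gives $s=-V_t^{-1}(z-\Phi_tm_t)$ and $m_t=y+S_t\Phi_t^\top s$. Neither map increases the error, because $V_t^{-1/2}\Phi_tS_t^{1/2}$ has orthonormal columns. ∎

From now on we work with $(y_t,m_t)$. If $e^{\theta_1},\dots,e^{\theta_d}$ are the eigenvalues of $S^{-1}S'$, define
$$\rho(S,S')=\Big(\sum_i\theta_i^2\Big)^{1/2},\qquad \beta(S,S')=\frac12\sum_i\log\cosh\frac{\theta_i}{2}.$$
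Up to a constant factor, $\rho$ is the Fisher–Rao metric on centered Gaussians. The quantity $\beta$ is their Bhattacharyya distance: $e^{-\beta}=\int\sqrt{\varphi_S\varphi_{S'}}$, where $\varphi_S$ is the density of $N(0,S)$.

### 3.2 Length Is the Cost of Sampling

In this subsection we assume $S_T\preceq d^cS_{t_0}$ for a constant $c$. The *length* of the process is
$$\mathcal L=\int_{t_0}^T\|S_t^{-1/2}\dot S_tS_t^{-1/2}\|_F\,dt .$$

**Definition 3.2 (Regular process).** A process is *regular* if its path, read from $T$ down to $t_0$, is a concatenation of *stages* of the following form. After reparameterizing by $u\in[0,1]$ and changing coordinates linearly, the precision satisfies $\Lambda(0)=I$. With $B=\Lambda'(0)$ and $k=1+\operatorname{tr}B$, it also satisfies:

1. $B\preceq I$ and $\Lambda'(u)\succeq B/\kappa_0$;
2. $-\kappa_jB\preceq\Lambda^{(j)}(u)\preceq\kappa_jB$ for all $j\ge1$;
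3. $k\le\kappa_0\|B\|_F^2$.

In words, during a stage about $k$ directions smoothly change their noise by a constant factor. The directions and their number may differ between stages, and the matrices need not commute. Implicit constants may depend on $c$, the $\kappa_j$, and the parameters $\delta,a$ below.

**Theorem 1.** *Consider a regular linear diffusion.*

*(a) Fix $\delta>0$. For every $\varepsilon\in(0,1/2)$, there is a sampler with $O(\mathcal L\,(d/\varepsilon)^\delta)$ expected NFE and TV error at most $\varepsilon$ for every $\mu$. It requires only $\varepsilon_{\rm sc}\le c'(\varepsilon/d)^{a_0}$, where $a_0$ is an absolute constant.*

*(b) Fix $a>0$ and let $d$ be large. A sampler with TV error at most $1/4$ for all $\mu$ and all $d^{-a}$-accurate networks needs $\Omega(\mathcal L/\log^4d)-1$ expected NFE.*

Part (a) is proved in Appendix C. Part (b) follows from the next result, which needs no regularity (see Appendix B).

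**Theorem 2.** *Fix $a>0$. There is a constant $C$ such that the following holds for large $d$. Let $\Gamma\succ0$ and $\tilde S_t=(\Gamma^{-1}+\Lambda_t)^{-1}$. Suppose that $t_0<t_1<\dots<t_M\le T$ satisfy*
$$\rho(\tilde S_{t_{i-1}},\tilde S_{t_i})\ge C\log^2d\quad\text{for all }i.$$
*Then TV error $1/4$ requires at least $M/10$ expected NFE. This holds even if $\mathbb E|x_0|^2\le100\operatorname{tr}\Gamma$ and the network error is at most $d^{-a}$ at every input.*

**Corollary 1.** *Every linear diffusion with $S_T\succeq I$ and $S_{t_0}\preceq I/3$ needs $\Omega(\sqrt d/\log^2d)$ NFE on some data with $\mathbb E|x_0|^2=O(d)$.*

*Proof.* Take $\Gamma=I$. The endpoints of $\tilde S$ are at distance at least $\sqrt d\log2$. Cut the path greedily into steps of distance $C\log^2d$ and apply the triangle inequality. ∎

**Discussion.** Auxiliary variables affect the optimal NFE only through the noise path. The bounds apply to every integrator, including all conjugate and splitting integrators.

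### 3.3 Distance Is the Cost of Conversion

Proposition 1 identifies processes with the same noise path by a linear change of variables. We now allow an arbitrary algorithm in place of that change of variables.

In this subsection paths are *complete*: $S_t$ is defined for $t\in(0,\infty)$, and its eigenvalues run from $0$ to $\infty$. All noise covariances have condition number at most $d^c$. For a target covariance $S'$, put
$$\beta_*=\min_t\beta(S_t,S').$$
A *converter* receives $y=x_0+N(0,S')$, calls a network for $(S_t)$, and estimates $\mathbb E[x_0\mid y]$. It must work for every $\mu$.

**Theorem 3.** *There is a constant $C$ such that the following hold for large $d$.*

*(a) For $\varepsilon\in(0,1]$, let $N=(e^{\beta_*}d/\varepsilon)^C$. Some converter attains error $\varepsilon$ with $N$ calls to any $N^{-1}$-accurate network.*

*(b) Let $\varepsilon_{\rm sc}\le1$. A converter attaining error $1$ from every $\varepsilon_{\rm sc}$-accurate network needs at least $e^{\beta_*}(\varepsilon_{\rm sc}/d)^C$ calls in the worst case.*

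The proof is in Appendix D. Say that $(S_t)$ *emulates* $(S'_t)$ if every $S'_t$ has a converter of error $\varepsilon$ whose call count and inverse required accuracy are $\operatorname{poly}(d/\varepsilon)$, uniformly in $t$.

**Corollary 2.** *$(S_t)$ emulates $(S'_t)$ if and only if*
$$\sup_{t'}\min_t\beta(S_t,S'_{t'})=O(\log d).$$
*In that case $(S'_t)$ also emulates $(S_t)$.*

*Proof.* The criterion follows from Theorem 3. Suppose that the supremum is $K$, and fix $t$. Consider the set of $t'$ such that $S'_{t'}$ is within $K$ of some $S_{t_1}$ with $t_1\le t$. Consider also the analogous set with $t_2\ge t$. These sets are closed and nonempty, and they cover $(0,\infty)$. Hence they share a point $t'$.

Since $S_{t_1}\preceq S_t\preceq S_{t_2}$, the ordered eigenvalues relative to $S'_{t'}$ are sandwiched in the same way. Therefore $\beta(S_t,S'_{t'})\le2K$. ∎

**Discussion.** No linear diffusion has a strictly more powerful network than another. In particular, there is no universal one.

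## 4 Additional Results

**Momentum.** In CLD and PSLD, the matrices $F_t$, $G_t$ and $\operatorname{Cov}(v_0)$ are Kronecker products with $I_d$. Hence $S_t=\sigma_t^2I$ and $\mathcal L=\sqrt d\log(\sigma_T^2/\sigma_{t_0}^2)$. The path is regular whenever this variance ratio is at least $2$.

**Two rates.** Let half of the coordinates have precision $e^u$ and the rest $e^{2u}$. Unit intervals of $u$ are stages with $k\asymp d$.

**Blocks.** Denoise $q$ equal blocks one after another, each by a variance ratio $e^\lambda\ge2$. Then $k\asymp d/q$ and $\mathcal L=\lambda\sqrt{qd}$.

**Rolling windows.** Split the coordinates into $q$ equal frames. Give frame $i$ log-precision $\lambda\,\varsigma((\tau-i)/w)$ for $\tau\in[0,q]$, where $\varsigma$ is the logistic function, $1\le w\le q$ and $1\le\lambda=O(\log d)$. Since $|\varsigma^{(j)}|\lesssim\varsigma'$, intervals of duration about $w/\lambda$ are stages with $k\asymp wd/q$. Thus $\mathcal L\asymp\lambda\sqrt{qd/w}$.

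In the last three examples, two constant fractions of the coordinates at some time differ in variance by a constant factor. At that time $\beta_*=\Omega(d)$ relative to the isotropic path.

**Inverse problems.** An observation $Ax_0+N(0,I)$ with invertible $A$ corresponds to $S'=(A^\top A)^{-1}$. For polynomially conditioned $A$, an isotropic network therefore yields the posterior mean with polynomial resources exactly when $\min_{\sigma}\beta(\sigma^2I,S')=O(\log d)$.

## 5 Discussion

**Contributions.** The noise path of a linear diffusion determines both its optimal NFE and which other processes its network can serve.

**Future Directions.** The upper bound needs regularity and loses a factor $d^\delta$. For isotropic noise, F. Chen et al. (2026) lose only logarithms and tolerate larger network errors. Our bounds are worst-case, and the lower bounds do not cover parameters tuned on the data. They therefore leave room for gains on particular datasets or from easier training.

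## A Related Work

Proposition 1 is implicit in the observation-process view of Montanari (2023). T. Chen et al. (2025) use it for momentum models. Fisher length is a familiar measure of annealing cost (Crooks, 2007). There it depends on the target distribution, whereas $\mathcal L$ depends only on the noise.

Hiding a random code at an unknown noise level is due to Xun & Price (2026). Mixing codes with a reference distribution appears in F. Chen et al. (2026) and arXiv:2612.27482. S. Chen & Wang (2026) compare Gaussian, uniform and masking noise on random codes. We hide the code in the directions along which the path is currently moving.

Our sampler takes three ideas from the isotropic sampler of F. Chen et al.: steps inversely proportional to a Frobenius norm of the posterior covariance, Gaussian probes to estimate that norm, and polynomial extrapolation. Our analysis for curved matrix paths uses a Gaussian change of variables in the style of Ramer and an interpolation estimate in the style of Moser.

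Gupta et al. (2024) prove cryptographic hardness of posterior sampling. Bruna & Han (2024) give sufficient conditions that depend on the prior. Theorem 3 gives a criterion over all priors. Its upper bound uses importance sampling on paths (Neal, 2001; Chatterjee & Diaconis, 2018).

## B Lower Bounds for Sampling

### B.1 Poisson Codes

Let $\mathcal C$ be a Poisson process of intensity $\nu$ on $\mathbb R^k$. For $v\in\mathbb R^k$ and $R\succ0$, put
$$z_c=R^{-1/2}(c-v),\quad w_c=\varphi_R(c-v)/\nu,\quad g=\sum_{c\in\mathcal C}w_c,\quad h=\sum_{c\in\mathcal C}w_cz_c .$$
Let $Z\sim N(0,I_k)$ and $w(Z)=\varphi_R(R^{1/2}Z)/\nu$.

**Lemma 1.** *For $\eta,\epsilon>0$,*
$$\mathbb E|(g-1,h)|\le\sqrt{k+1}\,\Big(\sqrt\eta+2\sqrt{\mathbb P(w(Z)>\eta)}\Big),$$
$$\mathbb P\big(|(g,h)|>\epsilon\big)\le\eta+\epsilon^{-1}\sqrt{(k+1)\,\mathbb P(w(Z)<1/\eta)}.$$

*Proof.* By Campbell's formulas, $\sum_cw_c\psi(z_c)$ has mean $\mathbb E\psi(Z)$ and variance $\mathbb E[w(Z)\psi(Z)^2]$. For the first bound, use the variance on points with $w_c\le\eta$, and the mean with Cauchy–Schwarz on the rest. For the second, the expected number of points with $w_c\ge1/\eta$ is at most $\eta$. Apply Markov's inequality to the rest. ∎

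Given a surjection $\Pi:\mathbb R^d\to\mathbb R^k$ and the *null law* $\mu^0=N(0,\Gamma)$, define
$$\mu^{\mathcal C}\propto\mu^0+\frac1\nu\sum_{c\in\mathcal C}\varphi_{\Pi\Gamma\Pi^\top}(c)\,\mu^0(\cdot\mid\Pi x=c).$$
The normalizer is $1+g_\Gamma$, where $g_\Gamma$ is $g$ evaluated at $(0,\Pi\Gamma\Pi^\top)$. The unnormalized measure has expectation $2\mu^0$.

The null posterior is $N(m^0_t(y),\tilde S_t)$. Evaluate $g$ and $h$ at $v=\Pi m_t^0(y)$ and $R_t=\Pi\tilde S_t\Pi^\top$. Writing $p_t$ for the density of $y_t$, Gaussian conditioning gives
$$\frac{p_t^{\mathcal C}}{p_t^0}=\frac{1+g}{1+g_\Gamma},\qquad m_t^{\mathcal C}-m^0_t=\tilde S_t\Pi^\top R_t^{-1/2}\frac h{1+g}.\tag{1}$$
Since $\tilde S_t\preceq S_t$, it follows that $|S_t^{-1/2}(m_t^{\mathcal C}-m_t^0)|\le|h|$.

### B.2 Proof of Theorem 2

**The instance.** Choose $i\in\{1,\dots,M\}$ uniformly. Let $\theta_1\ge\theta_2\ge\dots\ge0$ be the log-eigenvalues of $\tilde S_{t_{i-1}}^{-1}\tilde S_{t_i}$. They are at most $c\log d$. With $\bar\theta_j=\min(\theta_j,1)$,
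$$\max_k k\bar\theta_k^2\ge\frac{\sum_j\bar\theta_j^2}{1+\log d}\gtrsim C^2\log d.$$
Fix a maximizing $k$ and put $\theta=\bar\theta_k$. The top $k$ generalized eigenvectors give a map $\Pi$ with
$$R_t\preceq I\ \ (t\le t_{i-1}),\qquad R_t\succeq e^\theta I\ \ (t\ge t_i),\qquad \Pi\Gamma\Pi^\top\succeq e^\theta I.$$
Take $\nu=(2\pi e)^{-k/2}e^{-k\theta/4}$. Then
$$\log w(Z)=\tfrac12(k-|Z|^2)+\tfrac14k\theta-\tfrac12\log\det R .$$

We have $\mathbb P(||Z|^2-k|>k\theta/4)\le2e^{-k\theta^2/128}$. Apply Lemma 1 with $\eta=e^{-k\theta/8}$ and $C$ large. At each fixed $v$, with probability at least $1-d^{-3}$,
$$|(g,h)|\le d^{-a}\ \text{ if }R\preceq I,\qquad |(g-1,h)|\le d^{-a}\ \text{ if }R\succeq e^\theta I.\tag{2}$$
In the second case we also have $\mathbb E|g-1|=o(1)$.

Let the network return $m^0_t$ wherever this has error at most $d^{-a}$, and $m_t^{\mathcal C}$ elsewhere.

**The coupling.** Suppose that a sampler makes fewer than $M/10$ calls in expectation. Run it on $\mu^0$ with the exact network, independently of $(i,\mathcal C)$. Couple this with its run on $\mu^{\mathcal C}$.

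- By (1), the inputs agree with probability $1-o(1)$.
- The null run makes a call in $(t_{i-1},t_i)$ with probability at most $1/10$.
- By (2), all its other calls receive the null answer with probability $1-o(1)$. Here we use $M\le\log\det(\tilde S_T\tilde S_{t_0}^{-1})=O(d\log d)$.

**The test.** Let $E$ be the set of $y$ at which $g>1/10$ at time $t_0$. By (2), the null output lies in $E$ with probability $o(1)$. So the output on $\mu^{\mathcal C}$ lies in $E$ with probability at most $0.1+o(1)$.

On the other hand, (1) gives $p^{\mathcal C}_{t_0}(E)\ge1-1.1/1.9>0.42$ whenever $g_\Gamma\ge0.9$. This has probability $1-o(1)$. By Markov's inequality, the second-moment bound fails with probability at most $0.02$. Some admissible instance therefore has TV error at least $0.42\cdot0.98-0.1-o(1)>1/4$. ∎

### B.3 Proof of Theorem 1(b)

By Definition 3.2, a stage has length $\asymp\|B\|_F\asymp\sqrt k$. Cut it into $\lceil\sqrt k\rceil$ equal intervals. Since $\Lambda'\succeq B/\kappa_0$, the endpoints of each interval are at distance $\Omega(1)$.

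Next, $\rho^2$ is superadditive along the path. Indeed,
$$\frac d{du}\rho^2(\Lambda_s,\Lambda_u)=2\operatorname{tr}\Big[\log\big(\Lambda_u^{1/2}\Lambda_s^{-1}\Lambda_u^{1/2}\big)\,\Lambda_u^{-1/2}\Lambda_u'\Lambda_u^{-1/2}\Big],$$
and the right side is nonincreasing in $s$ because the logarithm is operator monotone.

A group of $\Theta(\log^4d)$ consecutive intervals therefore spans distance at least $2C\log^2d$. Apply Theorem 2 with $\Gamma$ a sufficiently large multiple of $I$. ∎

## C Proof of Theorem 1(a)

Each stage increases $\log\det\Lambda$ by $\Omega(1)$, so there are $O(d\log d)$ stages. Let $n\asymp d^3/\varepsilon$ be an integer. It suffices to cross one stage with TV error $1/n$ and $\sqrt k\,n^\delta\operatorname{polylog}n$ expected calls. Summing over stages and decreasing $\delta$ then gives the theorem. We may assume $\delta<1/2$.

We choose parameters in this order:

1. $\sigma=n^{-C_1}$, with $C_1$ a large absolute constant, and $\varepsilon_{\rm sc}=\sigma^3$;
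2. an integer $J\ge(C_1+3)/\delta$;
3. $L=\lceil C_2\log n\rceil$, with $C_2$ large in terms of $J$, and $\eta=e^{-L/8}$;
4. the constant in $n$, large enough that $D:=d+L\le2n$ and all polylogarithmic factors below are at most $n^{1/4}$.

Exponents written $O(1)$ are absolute.

### C.1 Posterior Weights Grow Slowly

Write $|v|_B=|B^{1/2}v|$, with dual norm $\|b\|_*=\min\{|v|:B^{1/2}v=b\}$. On the range of $B$ we can write $\Lambda'=B^{1/2}KB^{1/2}$, where $K$, $K^{-1}$ and the derivatives of $K$ are bounded.

In the coordinate $b=\Lambda y$, the probability flow ODE is
$$b'=\tfrac12\Lambda'(y+m),\qquad\text{equivalently}\qquad y'=\tfrac12S\Lambda'(m-y).\tag{3}$$
Its velocity is locally Lipschitz and integrable under the marginals $p_u$. Hence almost every trajectory exists on $[0,1]$, and the flow carries $p_0$ to $p_u$ (Ambrosio et al., 2008, Proposition 8.1.8).

Along a trajectory, let
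$$\pi_u=w_u\mu\propto e^{\langle b,x\rangle-x^\top\Lambda x/2}\mu$$
be the posterior. Let $\ell_u=\log w_u$, and let $\Sigma_u$ be the covariance of $\pi_u$. Define
$$r_u=\sqrt k+\|B^{1/2}\Sigma_uB^{1/2}\|_F,\qquad \zeta(x)=\int_0^1\big(\ell_u'(x)-C_*Lr_u\big)_+w_u(x)\,du .$$
Call the trajectory *good* if
$$\text{(i) }\ \sup_u\mathbb E_{\pi_u}e^{|y_u-x|^2/8}\le e^{C_*d}/\eta,\qquad\text{(ii) }\ \int\zeta\,d\mu\le\eta .$$

**Lemma 2.** *For a suitable constant $C_*$, a trajectory is good with probability at least $1-2\eta$.*

*Proof.* Fix $u$, and draw $y\sim p_u$ and $x\sim\pi_u$. Then $Z=\Lambda^{1/2}(y-x)$ is standard Gaussian and independent of $x$. Put
$$\bar Z=\mathbb E[Z\mid y],\qquad A=S^{1/2}\Lambda'S^{1/2},\qquad M=A^{1/2}(\Lambda^{1/2}\Sigma\Lambda^{1/2}-I)A^{1/2}.$$
Differentiating $\ell$ along (3) gives
$$2\ell'=Z^\top A\bar Z+\operatorname{tr}M-(Z^\top AZ-\operatorname{tr}A).\tag{4}$$
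In particular, $\|\ell'\|_{L^2}\lesssim d$. By Cauchy–Schwarz, the $u$-derivative of $\mathbb E_{\pi_u}e^{|y_u-x|^2/8}$ has expected absolute value $e^{O(d)}$. Integration and Markov's inequality give (i).

For (ii), fix $x$ and $0<\tau\le1/(2\kappa_1)$. Consider the map $Z\mapsto Z-\tau A\bar Z$. Since $\nabla_Z\bar Z=I-\Lambda^{1/2}\Sigma\Lambda^{1/2}\preceq I$, this map is injective. Indeed, a collision has $\Delta Z=\tau A\Delta\bar Z$, so
$$2|\Delta Z|^2\le\langle\Delta Z,\Delta\bar Z\rangle\le|\Delta Z|^2.$$
Its Jacobian determinant is $\det(I+\tau M)\ge\exp(\tau\operatorname{tr}M-\tau^2\|M\|_F^2)$, because $\tau M\succeq-I/2$. Changing variables in the Gaussian integral yields
$$\mathbb E\exp\Big(\tau(Z^\top A\bar Z+\operatorname{tr}M)-\tau^2\big(\tfrac12|A\bar Z|^2+\|M\|_F^2\big)\Big)\le1.$$

Apply Markov's inequality for $\tau=2^{-j}/(2\kappa_1)$, $0\le j\le2L$. Except with probability $O(dLe^{-L})$, all these exponents are at most $L$, and
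$$r\le e^L,\qquad |A\bar Z|^2\lesssim kL,\qquad \operatorname{tr}A-Z^\top AZ\lesssim\sqrt{kL}.$$
The last three bounds follow from $\mathbb Er\lesssim d$, Jensen's inequality and Gaussian tail bounds.

Now $\|M\|_F\lesssim r$. Choosing $\tau\asymp1/r$ and using (4) gives $\ell'\le C_*Lr$ on this event. By Cauchy–Schwarz, $\mathbb E\int\zeta\,d\mu\le\eta^2$, and (ii) follows. ∎

On a good trajectory, (i) gives $\mathbb E_{\pi_u}|y_u-x|^q\lesssim D^{q/2}$ for each fixed $q$. Hence $r\lesssim D$ and $|y'|\lesssim\sqrt D$. The moment bounds persist when $b$ changes by $|\Delta b|\le D^{-1/2}$. For such changes, bounding third cumulants gives
$$|\Delta m-\Sigma\,\Delta b|\lesssim D^{3/2}|\Delta b|^2,\qquad\|\Delta\Sigma\|\lesssim D^{3/2}|\Delta b|.\tag{5}$$

A *window* is an interval $[u_0,u_0+H]\subset[0,1]$ with $H\le3/(L^2r_{u_0})$.

**Lemma 3.** *On a window of a good trajectory, for $u\le u'$,*
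$$w_{u'}\le e\,(w_u+\zeta),\qquad r_{u'}\le4r_u .$$

*Proof.* Suppose first that $C_*L\int_u^{u'}r\le1$. The first bound is Grönwall's inequality. It shows that $(\pi_{u'}-e\pi_u)_+$ has mass at most $e\eta$. By Cauchy–Schwarz,
$$\Sigma_{u'}\preceq\mathbb E_{\pi_{u'}}(x-m_u)(x-m_u)^\top\preceq e\Sigma_u+\mathcal E,$$
where $\mathcal E\succeq0$ has trace $O(D\sqrt\eta)\le1$. This gives the second bound. Taking $u=u_0$ and using continuity shows that the supposition holds on the whole window. ∎

### C.2 Smoothness Within a Window

Translate space so that $y_{u_0}=0$.

**Lemma 4.** *On a window of a good trajectory, if $u-u_0\ge\sigma^2$, then*
$$\|b^{(J+1)}(u)\|_*\le n^2(u-u_0)^{-J}.$$

*Proof.* In this proof, $\lesssim$ also hides powers of $L$. Differentiating (3) gives
$$\|b^{(j)}\|_*\lesssim\sqrt D+\sum_{1\le i<j}|m^{(i)}|_B .\tag{6}$$
It suffices to show, by induction on $j\le J$, that
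$$|m^{(j)}(u_1)|_B\lesssim D^{3/2}(u_1-u_0)^{-j}\quad\text{when }u_1-u_0\ge2^{j-J}\sigma^2 .$$
Put $\Delta=(u_1-u_0)/2$, $\pi=\pi_{u_1}$ and $r=r_{u_1}$. Lemma 3 gives $r\Delta\le1$. For $(x,x')\sim\pi\otimes\pi$, define
$$f(u)=\ell_u(x)-\ell_u(x'),\qquad\Psi=\max_{1\le i\le j}|f^{(i)}(u_1)|^{j/i}.$$

*Reduction to $\Psi$.* For fixed $x'$,
$$m_u-m_{u_1}=\frac{\mathbb E_\pi\big[(x-m_{u_1})e^{f(u)-f(u_1)}\big]}{\mathbb E_\pi e^{f(u)-f(u_1)}}.$$
Its $j$th derivative at $u_1$ is a bounded number of expectations over independent copies of $x$. Each integrand is $x-m_{u_1}$ times a product of derivatives of $f$ whose orders sum to $j$. Such a product is at most the largest value of $\Psi$ among the copies. Cauchy–Schwarz and averaging over $x'$ give
$$|m^{(j)}(u_1)|_B\lesssim\sqrt r\,\|\Psi\|_{L^2}.\tag{7}$$

*The top derivative.* We have $f=\langle b,x-x'\rangle-\frac12(x^\top\Lambda x-x'^\top\Lambda x')$. By (6) and induction, for $u\in[u_1-\Delta,u_1]$,
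$$\|f^{(j)}(u)\|_{L^2}\lesssim\sqrt r\,D^{3/2}\Delta^{1-j}+D .$$
Let $Y$ be $\Delta^{-j}+|f^{(j)}(u_1)|$ plus the sum, over $0\le l\le L^2$, of the averages of $|f^{(j)}|$ on $[u_1-2^{-l}\Delta,u_1]$. Then
$$\|Y\|_{L^2}\lesssim\Delta^{-j}+\sqrt r\,D^{3/2}\Delta^{1-j}+D.\tag{8}$$

*Bounded oscillation in the past.* Outside a set of $\pi$-mass $O(\eta)$,
$$\zeta\le w_{u_1}/(2e),\qquad w_{u_0}+\zeta\le w_{u_1}/\eta,\qquad|x|\le n.$$
For such $x$, Lemma 3 gives $w_{u_1}/(2e)\le w_u\le e\,w_{u_1}/\eta$ on $[u_0,u_1]$. If both $x$ and $x'$ are of this kind, $f$ oscillates by at most $L$ on that interval.

*Interpolation.* For such pairs $Y\le n^{O_J(1)}$. So one of the scales $\tau=2^{-l}\Delta$ satisfies $2^{-j}<\tau^jY\le1$. On $[u_1-\tau,u_1]$, the function $f$ is within $1$ of its Taylor polynomial of degree $j-1$ at $u_1$. By equivalence of norms on polynomials, $\tau^i|f^{(i)}(u_1)|=O(L)$ for $1\le i<j$. Hence $\Psi\lesssim Y$.

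The remaining pairs have mass $O(\eta)$, and $\|\Psi\|_{L^4}\le n^{O_J(1)}$ by (6) and induction. For $C_2$ large they contribute at most $1$ to $\|\Psi\|_{L^2}$. Combining (7) and (8) with $r\Delta\le1$ and $r\lesssim D$ closes the induction. ∎

### C.3 The Sampler

Use the grid $\tau_i=i/n^2$. For each $i$, draw standard Gaussians $g_{i1},\dots,g_{iL}$ and a uniform $\omega_i\in[0,1]$. Call all this randomness $\omega$. For a state $b$ at time $\tau_i$, define
$$\hat r=\sqrt k+\max_l|B^{1/2}\Sigma B^{1/2}g_{il}|,\qquad\operatorname{next}(i,b)=\min\Big\{n^2,\ i+\Big\lceil\frac{n^2}{L^2\hat r}+\omega_i\Big\rceil\Big\}.$$
By Paley–Zygmund and Gaussian tail bounds, $r/2\le\hat r\lesssim\sqrt L\,r$ except with probability $O(\eta)$. On a good trajectory, the rule then selects a window.

**Algorithm 1.** Start at $i=0$ and repeat until $i=n^2$.

1. Estimate $\hat r$ from the differences $(\hat m(b+\sigma B^{1/2}g_{il})-\hat m(b))/\sigma$. Use the estimate to compute $i'=\operatorname{next}(i,b)$.
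2. Translate so that $y=0$. Take nodes $s_j=\tau_i+\sigma^2(1+h)^j$, with $h\asymp n^{-\delta}$ chosen so that the last node is $\tau_{i'}$.
3. Set $\hat b_j=b$ at the first $J$ nodes. Continue with the $J$-step Adams–Bashforth method for (3). At each node, call the network at $\hat b_j+\sigma B^{1/2}g$, with a fresh standard Gaussian $g$.
4. Add a *kick* $N(0,\sigma B)$ to the final state, and set $i=i'$.

One iteration makes $O(n^\delta\log n)$ calls.

**Lemma 5.** *Suppose that an iteration starts on a good trajectory and selects a window. Suppose also that each call in step 3 has error at most $\sigma^2$, with $|g|\le n$ and $|B^{1/2}\Sigma B^{1/2}g|\lesssim\sqrt L\,r$. Then $\|\hat b_j-b(s_j)\|_*\le\sigma$ at every node.*

*Proof.* Use induction on $j$. By (5) and Lemma 3, each earlier velocity has error $O(\sigma\sqrt L\,r_{\tau_i})$. The Adams–Bashforth weights are bounded by a constant times the step size. By Lemma 4, the truncation errors sum to $O(n^2h^J)$. Including the starting values, the total error is
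$$O\big(\sigma^2\sqrt D+n^2h^J+\sigma\sqrt L\,Hr_{\tau_i}\big)\le\sigma.\qquad∎$$

### C.4 Correctness and Cost

The kicks occur at times that depend on the state. To account for this, we compare Algorithm 1 with a chain that has exactly the right marginals.

**The ideal chain.** Fix $\omega$. Iterating $\operatorname{next}$ from $i=0$ along an exact trajectory defines its *stops*. Let $\mathcal D_i$ be the set of states at $\tau_i$ whose trajectory stops there.

The ideal chain follows (3). At each $\tau_i>0$, if its state is in $\mathcal D_i$, it proposes a kick. It accepts by the Metropolis rule for $p_{\tau_i}$ restricted to $\mathcal D_i$. This preserves $p_{\tau_i}$. Thus the state at each fixed time $u$ has law $p_u$ and is independent of $\omega$. In particular, all trajectories used are good except with probability $O(n^2\eta)$.

**Rejections are rare.** Suppose that two trajectories differ by $\Delta b=B^{1/2}v$, with $v$ in the range of $B$. Since $m$ is the gradient of a convex function of $b$,
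$$\frac d{du}v^\top K^{-1}v=\langle\Delta b,S\Delta b+\Delta m\rangle-v^\top K^{-1}K'K^{-1}v\ge-C\,v^\top K^{-1}v .$$
So the flow is $O(1)$-Lipschitz in $\|\cdot\|_*$ when run backward in $u$.

A kick therefore moves the whole past trajectory by $n^{O(1)}\sqrt\sigma$, apart from a negligible Gaussian tail event. By (5) and the uniform shifts $\omega_i$, it changes some earlier value of $\operatorname{next}$ with probability $n^{O(1)}\sqrt\sigma$. Otherwise the proposal stays in $\mathcal D_i$.

Because $p_u$ is a Gaussian convolution, a shift $\Delta b$ changes it by at most $|\Delta b|$ in TV. So the density ratio causes a rejection with probability $O(\sqrt{\sigma d})$.

**Network errors are rare.** At a fixed level $u$, an error above $\sigma^2$ has probability at most $\sigma^2$ under $p_u$. While the algorithm tracks the ideal state $b_u$, a call in step 3 is made at $b_u+\Delta b+\sigma B^{1/2}g$. Here $\|\Delta b\|_*\le\sigma$, and $g$ is fresh.

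Removing $\Delta b$ is a Gaussian change of measure whose likelihood ratio has second moment at most $e$. The density of $b_u+\sigma B^{1/2}g$ relative to $p_u$ has second moment at most $2$. Two applications of Cauchy–Schwarz bound the error probability by $O(\sqrt\sigma)$. The same bound covers step 1. Only $n^{O(1)}$ levels can ever be called, so a union bound applies.

**Coupling.** Suppose that the algorithm and the ideal chain agree at a stop. By (5), their values of $\hat r$ differ by $n^{O(1)}\sigma$. They therefore choose the same window except with probability $n^{O(1)}\sigma$. By Lemma 5, their endpoints are within $\sigma$. The kicks can then be coupled to agree except with probability $\sqrt\sigma$.

Altogether, the failure probability is $n^{O(1)}(\sqrt\sigma+\eta)\le n^{-4}$. This proves the TV bound.

**Cost.** The stochastic localization identity $\frac d{du}\mathbb E\Sigma=-\mathbb E[\Sigma\Lambda'\Sigma]$ (see Montanari, 2023) gives
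$$\int_0^1\mathbb E\|B^{1/2}\Sigma B^{1/2}\|_F^2\,du\le\kappa_0\operatorname{tr}(B\,\mathbb E\Sigma_0)\le\kappa_0k .$$
Hence $\mathbb E\int_0^1r\lesssim\sqrt k$ along the ideal chain.

Let $r^{(j)}$ be the value of $r$ at the start of the $j$th window. Every window except the last has length $\gtrsim1/(L^3r^{(j)})$. By Lemma 3 and (5), $r\ge r^{(j+1)}/8$ throughout that window. If there are $N$ windows, the inequality $x\ge1+\log x$ gives
$$L^3\int_0^1r\ \gtrsim\ \sum_{j<N}\frac{r^{(j+1)}}{r^{(j)}}\ \ge\ N-O(\log n).$$
So the expected number of windows on the success event is $O(L^3\sqrt k)$. Any run makes at most $n^3$ calls, so the failure event contributes $O(1)$ calls. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

We use importance resampling. Draw $M$ proposals from a law $R$, and select one with probability proportional to $W=dQ/dR$. By Jensen's inequality, the selected point has density at least $M/(W+M-1)$ relative to $Q$. Its TV distance from $Q$ is therefore at most
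$$\mathbb E_Q\min(1,W/M).\tag{9}$$

Choose coordinates in which the minimizing $S_t$ is $I$ and $S'=\operatorname{diag}(\lambda_i)$. Put
$$\Omega=\operatorname{diag}\big((\lambda_i-1)\mathbf 1\{\lambda_i>3/2\}\big),\qquad\bar S=I+\Omega .$$
Fix a small $\alpha>0$. Choose levels $S_0\preceq\dots\preceq S_j=I\preceq\dots\preceq S_N$ on the path such that:

- $100d\,S_0\preceq I$ and $100d\,S_0\preceq S'$;
- $S_N-I\succeq\alpha^{-2}(1+\operatorname{tr}\Omega)I$;
- $\Delta_i:=\Lambda_{i-1}-\Lambda_i\preceq h\Lambda_i$, for an $h\in(0,1)$ chosen below.

By the condition-number bound, we can arrange
$$\mathcal I:=\log\det(S_NS_0^{-1})=O\big(d(\beta_*+\log(d/\alpha))\big),\qquad N=O(\mathcal I/h).$$
Since $\log\cosh(\theta/2)\asymp\min(\theta^2,|\theta|)$, there is $V=e^{O(1+\beta_*)}$ with
$$\det\bar S\le V,\qquad\int\varphi_{S'-S_0}^2/\varphi_{\bar S-S_0}\le V.\tag{10}$$
For the second bound, the integral equals $\prod(\lambda(2-\lambda))^{-1/2}$ over the relative eigenvalues $\lambda$, all of which are below $1.6$.

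**Step 1: a model of the reverse chain.** Let $P$ be the law of the chain $y_i=x_0+N(0,S_i)$ with independent increments. Put $b_i=\Lambda_iy_i$. Given $x_0$ and $y_i,\dots,y_N$, we have $b_{i-1}-b_i\sim N(\Delta_ix_0,\Delta_i)$. Define $Q$ by starting from the true law of $y_N$ and replacing $x_0$ by $\hat m_i(y_i)$. Any network randomness is included in the path.

Let $\bar\Sigma_i\preceq S_i$ be the expected posterior covariance. The KL cost of step $i$ is
$$\tfrac12\mathbb E|\Delta_i^{1/2}(x_0-\hat m_i)|^2-I(x_0;y_{i-1}\mid y_i).$$
By the I-MMSE formula (Guo et al., 2005), the information term is at least $\frac12\operatorname{tr}(\Delta_i\bar\Sigma_{i-1})$. Summation by parts gives
$$2\,\mathrm{KL}(P\|Q)\le Nh\,\varepsilon_{\rm sc}^2+h\sum_i\operatorname{tr}\Lambda_i(\bar\Sigma_i-\bar\Sigma_{i-1})\le Nh\,\varepsilon_{\rm sc}^2+h(d+\mathcal I).$$
Taking $h$ and $\varepsilon_{\rm sc}$ polynomially small gives $\mathrm{TV}(P,Q)\le\alpha$.

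**Step 2: posterior sampling at $\bar S$.** Extend both laws by $\bar y=y_j+\xi$, with independent $\xi\sim N(0,\Omega)$. Given $\bar y$, draw $y_N$ from $N(\bar y,S_N-I)$. The resulting pair $O=(\bar y,y_N)$ is within $\alpha$ in TV of its law under $P$.

Consider the reverse chain on levels $j,\dots,N$ that has independent increments $N(0,S_i-S_{i-1})$, extended by $\xi$ in the same way. Let $R(\cdot\mid O)$ be its conditional law, an explicit Gaussian. Each of its increments has the same support as the corresponding increment under $Q$. So $W_Q=dQ(\cdot\mid O)/dR$ is proportional to a product of Gaussian likelihood ratios, computable with $N$ calls.

Under both $P$ and $R$, the path between $y_j$ and $y_N$ is the same Gaussian bridge. Hence
$$W_P=\frac{P(\xi\mid O)}{P(\xi\mid y_N-\bar y)}.$$
By Jensen's inequality, also revealing $x_0$ can only increase $\mathbb E_PW_P$. This adds the observation $\bar y-x_0=\xi+N(0,I)$. A Gaussian integral then gives $\mathbb E_PW_P\le\det(I+\Omega)\le V$.

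Let $E=\{W_Q>2\sqrt M\}$. Then
$$Q(E)\le\alpha+\frac V{\sqrt M}+\sqrt M\,(P_O\otimes R)(E)\le\alpha+\frac V{\sqrt M}+\alpha\sqrt M+\frac{Q(E)}2 .$$
Resample from $M$ proposals, and then run $Q$ down to $y_0$. By (9), the pair $(\bar y,y_0)$ has TV error
$$\alpha_1=O\big(V/\sqrt M+\alpha\sqrt M\big).$$

**Step 3: posterior sampling at $S'$.** Given the actual input $y$, run Step 2 independently $M'$ times with $\bar y=y$. Resample with weights $(\varphi_{S'-S_0}/\varphi_{\bar S-S_0})(y-y_0)$.

By (10) and Cauchy–Schwarz, replacing these proposals by exact posterior draws costs at most $M'\sqrt{V\alpha_1}$ in TV. For exact draws, the normalized weight is the stated ratio times $p_{\bar S}(y)/p_{S'}(y)$, where $p_S=\mu*\varphi_S$. Under the target, these two factors have means at most $V$ and $1$. By Markov's inequality and (9), the total error is
$$\alpha_2=O\big(VM'^{-1/3}+M'\sqrt{V\alpha_1}\big).$$

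**Step 4: averaging.** Tweedie's formula gives
$$S'^{-1/2}\big(\mathbb E[x_0\mid y]-y\big)=\mathbb E\big[S'^{1/2}(S'-S_0)^{-1}(y_0-y)\mid y\big].$$
The vector inside the right-hand expectation is centered Gaussian with covariance at most $2I$. Clip it to radius $\varrho$, and average over $M''$ independent runs of Step 3. The mean squared error is
$$O\big(d^2/\varrho^2+\varrho^2\alpha_2+\varrho^2/M''\big).$$
Choose $\varrho,M'',M',M,1/\alpha$ in this order to make it at most $\varepsilon^2$. Each is polynomial in $e^{\beta_*}d/\varepsilon$. ∎

### D.2 Lower Bound

**The instance.** Use Appendix B.1 with $\Pi=I$ and $\Gamma=\gamma^2I$. Then $R_t=\tilde S_t$. Let $R'=(\gamma^{-2}I+S'^{-1})^{-1}$. Choose $\nu$ so that, at covariance $R'$,
$$w(Z)=1000\,e^{(d-|Z|^2)/2}.$$
For $\gamma$ large,
$$S'\preceq2R',\qquad\mathbb Eg_\Gamma^2\le2,\qquad\beta(R_t,R')\ge\beta_*-1\ \text{ for all }t.$$
The last bound follows from uniform convergence on compact ranges of $t$ and monotonicity outside them.

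By (1), $U:=R_t^{-1/2}(m_t^{\mathcal C}-m_t^0)=h/(1+g)$. The network clips $U$ to radius $\varrho=8d^3/\varepsilon_{\rm sc}$ and adds fresh noise $N(0,\varepsilon_{\rm sc}^2I/(4d))$.

Call $\mathcal C$ *admissible* if $\int|x/\gamma|^4d\mu^{\mathcal C}\le d^6$. This fails with probability at most $6d^{-4}$. We have
$$|R_t^{-1/2}(x_0-m_t^0(y_t))|\le|x_0|/\gamma+|S_t^{-1/2}(y_t-x_0)|.$$
So an admissible code has $\mathbb E|U|^4\le32d^6$, and its network is $\varepsilon_{\rm sc}$-accurate for every $t$.

**Planting one point.** Draw $y$ from the null law at level $S'$, and independently draw $\mathcal C$ and $Z\sim N(0,I)$. Put $c=m^0(y)+R'^{1/2}Z$. Run the converter on $y$ with the code $\mathcal C\cup\{c\}$.

Mecke's formula (Last & Penrose, 2017) states that
$$\mathbb E\sum_{c\in\mathcal C}\psi(c,\mathcal C)=\nu\int\mathbb E\,\psi(c,\mathcal C\cup\{c\})\,dc .$$
Thus planting reweights the independent law of the input and the code by $g$. By (1), a converter of error $1$ satisfies
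$$\mathbb E\big[\mathbf 1_{\rm admissible}\,(\text{error})^2\big]\le\mathbb E(1+g_\Gamma)=2\tag{11}$$
in the planted experiment. By Cauchy–Schwarz, the planted code is inadmissible with probability at most $4d^{-2}$.

**The planted point matters.** Let $E=\{d-1\le|Z|^2\le d\}$. Then $\mathbb P(E)\gtrsim d^{-1/2}$, and $1000\le w(Z)\le2000$ on $E$.

Independently of $Z$, with probability at least $0.8$, the other points contribute $g\le10$ and $|h|\le10\sqrt d$ at the input. On these events, the correct answer $(wZ+h)/(1+g+w)$ is within $0.03\sqrt d$ of $Z$.

Now run the converter on $y$ with the code $\mathcal C$ alone. This run is independent of $Z$. By the symmetry $Z\mapsto-Z$, its output, in the same coordinates, is at distance at least $|Z|$ from $Z$ with conditional probability at least $1/2$.

This output therefore has squared error $\Omega(d)$ on a subevent of $E$ of probability $\Omega(d^{-1/2})$. By (11), under any coupling the two runs must differ on $E$ with probability $\Omega(d^{-1/2})$.

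**The planted point is hard to see.** Condition on the history of the unplanted run up to a call at level $t$. Let $v$ be the null posterior mean at that call. Adding $c$ replaces $U$ by $(1-\lambda)U+\lambda z_c$, with $\lambda\le w_c$. This changes the clipped value by at most $w_c(|z_c|+4\varrho)$. Since $\min(1,x)\le\sqrt x$, the noisy answers can be coupled to differ with probability at most
$$\big(2\sqrt d\,w_c(|z_c|+4\varrho)/\varepsilon_{\rm sc}\big)^{1/2}.$$

On $E$, we have $\varphi_{R'}(c-m^0(y))\le2000\nu$. Averaging over $c$ on $E$ therefore bounds the probability of a difference by
$$O\Big(\frac{d^{1/4}}{\sqrt{\varepsilon_{\rm sc}}}\Big)\int\sqrt{\varphi_{R'}(c-m^0(y))\,\varphi_{R_t}(c-v)\,(|z_c|+4\varrho)}\;dc .$$

The Bhattacharyya coefficient of two Gaussians is largest when their means agree. So the region $|z_c|\le d^2$ contributes $O(\sqrt\varrho\,e^{-\beta_*})$ to the integral. By Cauchy–Schwarz and Gaussian tails, the rest contributes $O(\sqrt\varrho\,e^{-d^3})$. This is smaller, because $\beta_*=O(d\log d)$.

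Each call therefore separates the runs on $E$ with probability at most $(d/\varepsilon_{\rm sc})^{O(1)}e^{-\beta_*}$. Comparing with the required $\Omega(d^{-1/2})$ proves the bound. ∎
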